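# A Sharp Noise Threshold for Ranking Prerequisite Relations by p-Scores in Time Delay Boolean Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A time delay Boolean network is reconstructed from noisy arrays by giving each candidate relation a p-score, the maximum likelihood estimate of the misclassification probability under that relation. Relations with small scores are accepted first. We ask whether this ranking is correct when data are unlimited. With one input gene per relation, it is correct for every input distribution and every noise level below 1/2. With two input genes, it fails at every such positive noise level for some input distribution. Our main result concerns uniformly sampled inputs and $K$ input genes. The largest noise level up to which the ranking is correct for all networks is $(4/3+o(1))K^{-3/2}$ as $K\to\infty$. Just above this level, even a deterministic network can have a false relation that ranks ahead of every true one. Below it, for fixed $K$, fixed noise level and fair-coin delays, $O(\log n)$ noisy state transition pairs rank all relations of an $n$-gene network correctly with high probability. We also give a modified score whose ranking is consistent at every noise level below 1/2.

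## Introduction

Boolean networks describe gene regulation by on/off states and logical rules [1]. If the indegree is bounded, a network of $n$ genes can be identified from $O(\log n)$ random noiseless state transitions [2]. Expression arrays contain errors, however, and the error rate is seldom known.

Li and Lu [3] turned the unknown error rate into a tool. For a pair of genes, they assume a prerequisite relation and estimate the misclassification probability under that assumption. A false relation should need extra noise to explain the data, so small estimates should mark true relations. Chueh and Lu [4] extended this p-score to time delay Boolean networks, in which a Boolean function of several genes is a prerequisite for a target gene. Their theorems concern noiseless data, and their noisy algorithm is supported by examples.

Other estimators are known to learn functions of few variables from noisy inputs [5,6]. In continuous deconvolution, Schwarz and Van Bellegem [7] showed that a gap in the support of the signal identifies the noise variance. The same idea shows that a true relation receives the true noise level as its score. It says nothing about a false relation, whose score comes from a misspecified model. To our knowledge, the scores of false relations have not been analyzed.

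In this study, we ask: **does a false relation always need more noise than a true one?** We find that it can need less, and we determine the noise level at which this begins under uniform sampling. The constant $4/3$ comes from an extremal problem on graphs, solved by the complete four-partite graph.

### Time Delay Boolean Network

We use the model of [4]. Each gene has a Boolean function $f$ of at most $K$ genes. Its next state $v'$ is related to $f$ in one of three ways:

- similarity, $v'=f$;
- prerequisite, written $f\prec v'$, meaning that $f=0$ forces $v'=0$;
- dual prerequisite, written $f\prec\bar v'$, meaning that $f=0$ forces $v'=1$.

When $v'$ is not forced, it equals 1 with a *response probability* in $(0,1)$, which may depend on the inputs of $f$. We speak of *fair-coin delays* if this probability is always $1/2$, as in the simulation of [4].

We observe $m$ independent input/output pairs. Every observed bit is flipped independently with an unknown probability $p_0\in(0,1/2)$.

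## Methods

### Tables and Basic Relations

Choose a target gene and $K$ candidate input genes, and put $d=K+1$. Their noiseless joint distribution is a *table* $a$ on the cells $\{0,1\}^d$, with the output as last coordinate. A *basic relation* asserts that one cell $c$ is empty. For example, $a_{001}=0$ means $(v_1\text{ or }v_2)\prec v'$. The true basic relations, over all candidate sets, determine which outputs are possible in each state.

Let $|x-y|$ be the Hamming distance, and let $S_j(x)$ be the set of cells at distance $j$ from $x$. For a table $q$, let $q(S)=\sum_{x\in S}q_x$. The *partner* $\tilde x$ of a cell $x$ differs from it only in the output. We rescale tables freely. When inputs are uniformly distributed, we use the scale $a_x+a_{\tilde x}=1$ and call $a$ *uniform*.

For $p<1/2$, put $\theta=p/(1-p)$ and $\rho=(1-p)^d$. The misclassification matrix and its inverse are
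$$T_p(x,y)=\rho\,\theta^{|x-y|},\qquad T_p^{-1}(x,y)=\Big(\frac{1-p}{1-2p}\Big)^d(-\theta)^{|x-y|}.$$
We have $T_pT_s=T_{p+s-2ps}$. The observed counts have distribution proportional to $r=T_{p_0}a$.

### The p-Score

Given $r$ and a cell $c$, maximize
$$L(p,q)=\sum_x r_x\log (T_pq)_x \tag{1}$$
over $p\in[0,1/2]$ and $q\ge0$, subject to $q_c=0$ and $\sum q_x=\sum r_x$. A *score* of $c$ is the first component of a global maximizer. A *sample score* is defined in the same way from observed frequencies. It is the p-score of [3,4].

We will see that every empty cell has score $p_0$. We therefore say that $a$ is *correctly ranked* at $p_0$ if all scores of all nonempty cells exceed $p_0$. An *inversion* is a nonempty cell whose scores are all smaller than $p_0$.

## Results and Discussion

### Theoretical Results

First we treat true relations and the passage from samples to the limit.

**Proposition 1.** *If $a_c=0$, the only score of $c$ is $p_0$. For any cell $c$, if observed frequencies converge to $r$, every limit point of its sample scores is a score.*

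(Proof) If $a_c=0$, then $(p_0,a)$ fits $r$ exactly, so every maximizer satisfies $T_pq=T_{p_0}a$. If $p<p_0$, then $q=T_sa$ with $s>0$, contradicting $q_c=0$. If $p>p_0$, then $a=T_sq$ with $s>0$, contradicting $a_c=0$. The second claim follows because the parameter set is compact, $r>0$, and (1) is jointly continuous near $r$ with values in $[-\infty,\infty)$. ∎

Consequently, in a network with an inversion, a false relation precedes every true relation with probability tending to 1 as $m\to\infty$. No choice of threshold can then select exactly the true relations.

Next we describe the maximizers. Let $\delta(x,y,z)$ be the number of coordinates in which the cells $x,y,z$ do not all agree. For a pair $(p,q)$ with $0<p<1/2$, define
$$\omega=\frac{p(1-p)}{1-3p+3p^2},\qquad \phi_x=q(S_1(x)),\qquad N_{xy}=(-1)^{|x-y|}\sum_z q_z\,\omega^{\delta(x,y,z)}.$$
Here $p\le\theta\le\omega<1$ and $\omega=p(1+O(p))$. Summing over $z$ gives
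$$|N_{xy}|\le\|q\|_\infty(2\omega)^{|x-y|}(1+\omega)^d. \tag{2}$$

**Proposition 2.** *Let $(p,q)$ maximize (1), with $0<p<1/2$. Put*
$$u=T_pq,\qquad w=r/u,\qquad h=T_pw-1,\qquad b=T_p^{-1}r.$$
*Then $h_x\le0$ for $x\ne c$, and $q_xh_x=0$ for all $x$. The matrix $N$ is positive definite, and*
$$b-q=C\,Nh\quad\text{with } C=\Big(1+\frac{p(1-p)}{(1-2p)^2}\Big)^d, \tag{3}$$
$$\sum_x\phi_xh_x=0. \tag{4}$$

(Proof) The conditions on $h$ are the usual optimality conditions for mixing weights [8]. The Lagrange multiplier is 1 because $\langle q,T_pw\rangle=\sum r_x=\sum q_x$.

Since $r-u=u\cdot T_p^{-1}h$, we have $b-q=Mh$, where $M=T_p^{-1}\operatorname{diag}(u)T_p^{-1}$ is positive definite. The matrix $M$ is linear in $q$, and it is a tensor product when $q$ is a point mass. For one coordinate and a unit mass at 0, it equals
$$\begin{pmatrix}1+\sigma&-\sigma\\-\sigma&\sigma\end{pmatrix},\qquad \sigma=\frac{p(1-p)}{(1-2p)^2}.$$
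As $\omega=\sigma/(1+\sigma)$, this gives $M=CN$.

Finally, $\partial_pT_pq=(1-2p)^{-1}T_p(\phi-dq)$. The entries of $\phi-dq$ sum to zero and $\langle q,h\rangle=0$. Hence $0=\partial_pL=(1-2p)^{-1}\langle\phi,h\rangle$. ∎

We now examine a false relation whose score is too small. We identify each cell with the set of coordinates in which it differs from $c$, and write $0$ for $c$. The symbols $q_i$ and $q_{ij}$ denote the masses at $\{i\}$ and $\{i,j\}$.

**Proposition 3.** *Suppose $a_c>0$ and $(p,q)$ is a maximizer with $p\le p_0$. Then $p>0$. Put $Z=\{x\ne0:q_x=0\}$, $\lambda=h_0$ and $\mu_x=-h_x$ for $x\ne0$. Then $b\ge0$, $0<\lambda\le1/\theta$, $0\le\mu\le1$, and*
$$\sum_{x\in Z}N_{yx}\mu_x\le\lambda N_{y0}\quad(y\in Z), \tag{5}$$
$$\sum_{x\in Z}\phi_x\mu_x=\lambda\phi_0, \tag{6}$$
$$u_x\ge\rho r_x\quad(x\neq0),\qquad u_0\ge\rho\theta r_0. \tag{7}$$
*If $a$ is uniform, so are $b$ and $r$, and $p\le r_x\le1$.*

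(Proof) The likelihood is $-\infty$ at $p=0$, so $p>0$. We have $b=T_sa$ for some $s\in[0,1/2)$, so $b\ge0$ and $b_0>0$. In particular $b\ne q$ and $h\ne0$. Then $\langle b,h\rangle=C\langle Nh,h\rangle>0$, which forces $\lambda>0$.

Equation (3) at $y\in Z$ gives (5), and (4) gives (6). The inequalities $0\le(T_pw)_x\le1$ for $x\neq0$ give (7) and the bounds on $\mu$. They also bound $\lambda$, since $(T_pw)_0\le\theta^{-1}(T_pw)_x$ for a neighbor $x$ of 0.

Misclassification preserves uniform inputs. The noise on the output alone ensures $r_x\ge p$. ∎

To prove correct ranking, we show that (5) is incompatible with (6). The next proposition is the main estimate. Its implied constants are absolute.

**Proposition 4.** *There is an absolute constant $\varepsilon_0>0$ with the following property. In the setting of Proposition 3, let $a$ be uniform, $d^3\omega^2\le16/9$ and $\varepsilon:=d\omega\le\varepsilon_0$. Then*
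$$1\le\Big(\frac9{16}+O(d^{-1/4})\Big)d^3\omega^2+O(\varepsilon). \tag{8}$$

(Proof) We use $\rho=1-O(\varepsilon)$ and $\varepsilon^4\le2\varepsilon\omega$ throughout.

*Step 1: bounds on the fitted table.* For $x\ne0$ we have
$$q_x=q_x(T_pw)_x=\rho q_xw_x+q_xT_p(x,0)w_0+q_x\sum_{z\ne x,0}T_p(x,z)w_z .$$
The first term is at most $r_x\le1$, and the second is at most $r_0\le1$. By (7), the third is $O(\varepsilon)q_x$, and the second is at most $\theta q_x$ when $|x|\ge2$. Therefore
$$q_x\le2+O(\varepsilon)\ \text{ for all }x,\qquad q_x\le1+O(\varepsilon)\ \text{ for }|x|\ge2. \tag{9}$$
It follows that $u_x=q_x+O(\varepsilon)$. Also $r_x=b_x+O(\varepsilon)$, so (7) gives $q_x\ge b_x-O(\varepsilon)$ for $x\ne0$. If $y\in Z$ and $|y|=2$, then $b_y=O(\varepsilon)$, and so
$$\phi_y\ge q_{\tilde y}\ge1-O(\varepsilon). \tag{10}$$

Put $\alpha_j(x)=\omega^jq(S_j(x))$, so that $N_{xx}=\sum_j\alpha_j(x)$. For $x\in Z$ we have $\alpha_0(x)=0$ and $N_{xx}\ge u_x/\rho\ge p$. Hence
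$$\sum_{j\ge4}\alpha_j(x)=O(\varepsilon^4)=O(\varepsilon)N_{xx}\qquad(x\in Z). \tag{11}$$

*Step 2: a weighted sum of the inequalities (5).* Define
$$\psi=\alpha_1+2.1\,\alpha_2+6.4\,\alpha_3,\qquad \xi_y=\psi_y/N_{yy}\quad(y\in Z),$$
and set $\xi=0$ outside $Z$. Thus $0\le\xi\le6.4$. Fix $x\in Z$. In the sum $(N\xi)_x$, the diagonal term is $\psi_x$, and only cells at odd distance contribute negatively.

If $y$ is a neighbor of $x$, then $\delta(x,y,z)=1+\min(|x-z|,|y-z|)$. Hence $|N_{xy}|\le\omega(N_{xx}+N_{yy})$. Moreover,
$$\omega\sum_{y\in S_1(x)}\alpha_j(y)=(j+1)\alpha_{j+1}(x)+(d-j+1)\omega^2\alpha_{j-1}(x).$$
By (11), the neighbors contribute at most $2\alpha_2(x)+6.3\,\alpha_3(x)+O(\varepsilon)N_{xx}$ in absolute value.

Now consider $y\in Z$ with $|y-x|\ge3$. Fix $z$ with $q_z>0$, and let $j=|z-x|$. Then $\delta(x,y,z)=j+l$, where $l$ counts the coordinates in which $y$ differs from both $x$ and $z$. If $j\le3$, then $l\ge1$, because $y\ne z$. Summing $\omega^{\delta(x,y,z)}$ over $y$ gives $O(\varepsilon)\omega^j$ when $j\le3$, and $O((2\omega)^j)$ when $j\ge4$. These cells therefore contribute $O(\varepsilon)N_{xx}+O(\varepsilon^4)=O(\varepsilon)N_{xx}$.

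Altogether,
$$(N\xi)_x\ge\alpha_1(x)+0.1\,\alpha_2(x)+0.1\,\alpha_3(x)-O(\varepsilon)N_{xx}.$$
By (11), this is at least $(1-O(\varepsilon))\omega\phi_x$, and also at least $N_{xx}/20$. Multiply (5) by $\xi_y$ and sum over $y$. With $R=\sum_{y\in Z}\xi_yN_{y0}$, and using (6), we obtain
$$(1-O(\varepsilon))\,\omega\phi_0\le R,\qquad p\sum_{x\in Z}\mu_x\le20\lambda R. \tag{12}$$

*Step 3: an extremal problem on graphs.* Cells $y$ of odd size contribute negatively to $R$. For even $|y|$, we have $N_{y0}=\sum_zq_z\omega^{|y\cup z|}$. The pairs $(y,z)$ with $|y\cup z|\ge4$ contribute $O(\varepsilon^4)$. The remaining pairs have $|y|=2$, and those with $|z|=1$ contribute $O(\varepsilon\omega\phi_0)$.

Regard the two-element sets in $Z$ as the edges of a graph $G$ on the $d$ coordinates. Put $D_i=\sum_{k\ne i}q_{ik}$ and $F_{ij}=\sum_{k\ne i,j}q_{ijk}$. Then
$$R\le\omega^3\sum_{ij\in G}\xi_{ij}(F_{ij}+D_i+D_j)+O(\varepsilon\omega(1+\phi_0)). \tag{13}$$
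Let $d\tau_i$ be the degree of $i$ in $G$. By (9),
$$D_i\le(1+O(\varepsilon))\,d(1-\tau_i),\qquad F_{ij}\le\min\{\phi_{ij},(1+O(\varepsilon))d\}.$$

Let $y=\{i,j\}$ be an edge. At most $d-2$ cells of $S_3(y)$ are singletons, and $\binom d3+d-2\le d^3/6$. Thus (9) gives
$$\alpha_3(y)\le(1+O(\varepsilon))\frac{d^3\omega^3}{6}\le(1+O(\varepsilon))\frac{8\omega}{27}.$$
By (10), $\alpha_3(y)\le0.3\,\alpha_1(y)$. The definition of $\psi$ then yields $\xi_y\le9/4$. If $\phi_y\ge d^{3/4}$, we have the better bound
$$\xi_y\le1+O\big(\varepsilon^2/(\omega d^{3/4})\big)=1+O(d^{-1/4}).$$
If $\phi_y<d^{3/4}$, then $F_{ij}<d^{3/4}$. In either case, the summand in (13) is at most
$$d\Big[\max\Big\{3-\tau_i-\tau_j,\ \tfrac94(2-\tau_i-\tau_j)\Big\}+O(d^{-1/4})\Big].$$
Both $\tau(\frac32-\tau)$ and $\frac94\tau(1-\tau)$ are at most $\frac9{16}$. So the maximum is at most $\frac9{16}(1/\tau_i+1/\tau_j)$. Each non-isolated vertex contributes exactly $d$ to $\sum_{ij\in G}(1/\tau_i+1/\tau_j)$, so this sum is at most $d^2$. We conclude that
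$$R\le\omega\Big[\Big(\frac9{16}+O(d^{-1/4})\Big)d^3\omega^2+O(\varepsilon)(1+\phi_0)\Big]. \tag{14}$$

*Step 4: $\phi_0\ge1-O(\varepsilon)$.* We may assume $\phi_0\le1$. Then $R=O(\omega)$, and (12) with $\lambda\le1/\theta$ gives $\sum_x\mu_x=O(1/\omega)$. Summing (3) over the singletons gives
$$\phi_0-b(S_1(0))=C\lambda\sum_i|N_{i0}|+C\sum_{x\in Z}\mu_x\sum_iN_{ix}, \tag{15}$$
where $1\le C=1+O(\varepsilon)$.

Since $q_0=0$, we have $\sum_i|N_{i0}|\ge N_{00}\ge u_0$. Also $1+\lambda\ge\rho r_0/u_0$ and $u_0=O(\varepsilon)$. So the first term of (15) is at least $\rho r_0-u_0\ge b_0-O(\varepsilon)$.

In the second term, only cells $x$ of even size contribute negatively. Such an $x$ has at most two singleton neighbors $i$, and for these $|N_{ix}|\le\omega q_i+O(\varepsilon\omega)$. For every other $i$, (2) gives $|N_{ix}|=O(\omega^3)$. Using $\mu\le1$ for the terms $\omega q_i$, the negative part is at most a constant times
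$$d\omega\phi_0+\varepsilon\omega\sum_x\mu_x=O(\varepsilon).$$
Thus $\phi_0\ge b_{\tilde0}+b_0-O(\varepsilon)=1-O(\varepsilon)$.

Combining the first inequality of (12) with (14), and dividing by $\omega\phi_0$, proves (8). ∎

For the opposite direction we need a certificate of inversion. Let $a^0$ be a table with entries at most 1. Let $E$ be its set of empty cells, and assume that each has a nonempty neighbor. Fix $c\in E$, a nonempty set $Y\subseteq E\setminus\{c\}$, and a vector $\xi\ge0$ supported on $Y$. Call $(p,q)$ *certified* if
$$(N\xi)_c>\phi_c,\qquad (N\xi)_x<\phi_x\quad(x\in E\setminus\{c\}). \tag{16}$$

**Proposition 5.** *Let $a$ be a table with entries at most 1 and the same total as $a^0$. Suppose $a_c>0$ and $a=0$ on $Y$. Let $\beta$ be the smallest nonzero entry of $a^0$ or $T_{p_0}a^0$, and put*
$$\zeta=d^2\beta^{-3}(1-2p_0)^{-d}\,\|a-a^0\|_2 .$$
*If $\zeta$ is below an absolute constant, every maximizer $(p,q)$ with $p\ge p_0$ satisfies $p-p_0=O(\zeta)$ and $\|q-a^0\|_\infty=O(\zeta)$, and is not certified. In particular, if $(p_0,a^0)$ is certified, then $c$ is an inversion for every such $a$ close enough to $a^0$.*

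(Proof) Put $\eta=\|a-a^0\|_2$, $r^0=T_{p_0}a^0$ and $u=T_pq$. The pair $(p_0,a^0)$ is feasible in (1). The Hellinger and chi-square bounds on relative entropy give
$$\sum_x(\sqrt{r_x}-\sqrt{u_x})^2\le\sum_xr_x\log\frac{r_x}{u_x}\le\sum_xr_x\log\frac{r_x}{r^0_x}\le\frac{\eta^2}{\beta}.$$
Hence $\|u-r\|_\infty\le3\eta/\sqrt\beta$.

Write $T_p=T_{p_0}T_s$ with $0\le s\le1/2$. The maximum-norm operator norm of $T_{p_0}^{-1}$ is $(1-2p_0)^{-d}$, so
$$\|T_sq-a^0\|_\infty\le4\beta^2\zeta/d^2.$$
For a nonempty neighbor $z$ of $c$, we have $(T_sq)_c\ge s(T_sq)_z$. Therefore $s=O(\beta\zeta/d^2)$. Inverting $T_s$ gives $\|q-a^0\|_\infty=O(\beta\zeta)$. In particular, $p<1/2$, $q>0$ outside $E$, and $\phi>0$ on $E$. The vector $h$ of Proposition 2 is supported on $E$.

Next, $b=T_s^{-1}a$. Put $\theta_s=s/(1-s)$. For $y\in Y$, the entry $b_y$ is a positive multiple of
$$\sum_z(-\theta_s)^{|y-z|}a_z\le-\theta_s\beta/2+d^2\theta_s^2\le0.$$
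Also $h\ne0$. Otherwise $a=T_sq$; the zeros of $a$ would force $s=0$, and then $a_c=q_c=0$.

If $h_c\le0$, then $\langle\phi,h\rangle<0$, contradicting (4). So $h_c>0$. If (16) held, we would have
$$\langle\phi,h\rangle<\langle N\xi,h\rangle=C^{-1}\langle\xi,b-q\rangle\le0,$$
again contradicting (4). The last assertion follows because (16) is an open condition. ∎

A single cell $Y=\{y\}$ with $|y-c|=2$ often suffices. Since $\delta(c,y,z)\le|y-z|+2$, we have $N_{cy}\ge\omega^2N_{yy}$. Taking $\xi_y$ slightly below $\phi_y/N_{yy}$, we see that (16) holds at $c$ and $y$ whenever
$$\omega^2\phi_y>\phi_c. \tag{17}$$

Now we prove the theorems. The first separates the pairwise setting of [3] from the setting of [4].

**Theorem 1.** *Let $p_0\in(0,1/2)$. For $K=1$, every table is correctly ranked. For $K=2$, there is an inversion for the network relation $(\bar v_1\text{ or }\bar v_2)\prec v'$, with fair-coin delays and a suitable strictly positive input distribution.*

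(Proof) Let $K=1$, and assume the setting of Proposition 3. Here $\phi_0=\phi_{12}=q_1+q_2$ and $\phi_1=\phi_2=q_{12}$.

Suppose $\mu_{12}=0$. The signs of $N$ give $(Nh)_i<0$ for $i=1,2$, so $q_i>b_i\ge0$. Then $\mu=0$ and $\phi_0>0$, contradicting (6).

Hence $\mu_{12}>0$ and $q_{12}=0$, and (6) gives $\mu_{12}=\lambda$. Normalize $q_1+q_2=1$. If $\mu_1=\mu_2=0$, then (5) at $\{1,2\}$ reads $\omega\mu_{12}\le\omega^2\lambda$, which is false. Otherwise, by symmetry, $q_1=0$ and $q_2=1$. Adding (5) at $\{1\}$ and at $\{1,2\}$ gives $(\omega-\omega^2)\mu_{12}\le0$, which is also false.

Let $K=2$. Give the inputs $00,01,10,11$ the probabilities $\eta,\pi,\pi,1-2\pi-\eta$, where $0<\pi<\omega^2/2$ and $\omega$ is evaluated at $p_0$. Let $a^0$ be the table at $\eta=0$. Its empty cells are $c=001$, $y=111$ and $000$. We have $\phi_c=\phi_{000}=\pi$ and $\phi_y=1-\pi$, so (17) holds. The cell $000$ is at odd distance from $y$, so (16) holds there too. By Proposition 5, the false relation $(v_1\text{ or }v_2)\prec v'$ is an inversion for small $\eta>0$. ∎

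**Theorem 2.** *Every uniform table with $K$ inputs is correctly ranked at $p_0$ in each of these cases:*

1. *$p_0\le tK^{-3/2}$, where $t<4/3$ is fixed and $K\ge K_0(t)$;*
2. *$p_0\le c_0K^{-3/2}$, where $K\ge1$ and $c_0>0$ is an absolute constant;*
3. *$K=2$ and $p_0\le0.05$.*

*Fix $K$ and $p_0$ as in one of these cases, and fix $A>0$. There is $\gamma>0$ with the following property for all $n$-gene networks with indegree at most $K$ and fair-coin delays. From $O(\log n)$ noisy pairs with uniform inputs, with probability at least $1-n^{-A}$, the basic relations with sample score below $p_0+\gamma$ are exactly the true ones. The implied constant depends on $K$, $p_0$ and $A$.*

(Proof) Suppose a nonempty cell has a score $p\le p_0$. In cases 1 and 2, the hypotheses of Proposition 4 hold and the right side of (8) is less than 1. This is a contradiction.

In case 3, the total mass is 4, $\theta\le1/19$ and $\omega<0.056$. For $x\in Z$, (7) gives $\rho p\le u_x\le\rho(\theta\phi_x+4\theta^2)$, so $\phi_x>0.73$.

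In the sum $\sum_{y\in Z}N_{xy}$, the coefficient of a positive mass $q_z$ is at least $\omega-2\omega^2-\omega^3$ if $|z-x|=1$. Otherwise it is at least $-\omega^2-2\omega^3$. Hence
$$\sum_{y\in Z}N_{xy}\ge\omega(0.88\,\phi_x-0.25)\ge\omega\phi_x/2.$$
Also $\sum_{y\in Z}N_{y0}\le2\omega^2\phi_0+12\omega^3$. Summing (5) and using (6), we get $\phi_0\le4\omega\phi_0+24\omega^2$, so $\phi_0<0.1$.

On the other hand, (7) at $0$ and at $\tilde0$ gives
$$\phi_0\ge\max(r_0,r_{\tilde0})-4\theta>0.28.$$
This contradiction settles case 3.

With fair-coin delays, all table entries are multiples of $2^{-K-1}$, so only finitely many tables occur. The set of scores of each cell is compact. Thus for some $\gamma>0$, all scores of false relations exceed $p_0+2\gamma$. By Proposition 1, the threshold $p_0+\gamma$ separates the sample scores once all observed frequencies are within a fixed tolerance of their means. Hoeffding's inequality and a union bound over at most $2^dn^{K+1}$ cells finish the proof. ∎

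Case 3 covers the indegree and noise level of the simulation in [4]. Next we show that the constant $4/3$ cannot be increased.

**Theorem 3.** *Fix $t>4/3$, let $K\ge K_0(t)$, and let the inputs be uniform.*

1. *At $p_0=tK^{-3/2}$, some deterministic Boolean network with indegree at most $K$ and $2K$ genes has an inversion.*
2. *At every $p_0\in[tK^{-3/2},1/2)$, some time delay Boolean network with indegree at most $K$ has an inversion. Here the response probabilities may depend on the inputs.*

(Proof) Let $k\le K$ be a multiple of 4. Divide the first $k$ candidate inputs into four equal blocks. Let $g=1$ if at least three of these inputs are on, or if two in the same block are on. Let $g=0$ otherwise. Let $a^0$ be the uniform table of the rule $v'=g$.

Let $c$ be the cell with all inputs off and output 1. Let $Y$ consist of the cells with output 1 and exactly two inputs on, taken from different blocks. Thus $Y$ is the edge set of a complete four-partite graph, and $|Y|=3k^2/8$. For $q=a^0$ we have $\phi_c=1$, $\phi_y=k-1$ on $Y$, and $\phi_x\ge1$ on $E$.

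Suppose $K\to\infty$, $k/K\to1$ and $pK^{3/2}\to t$, and put $\varepsilon=d\omega$. For $y\in Y$, at least $(k-2)+2(k/4-1)$ nonempty cells $z$ have $\delta(c,y,z)=3$. Therefore
$$(N1_Y)_c\ge\frac{3k^2}8\Big(\frac{3k}2-4\Big)\omega^3=\Big(\frac9{16}t^2+o(1)\Big)\omega. \tag{18}$$

Now let $x\in E\setminus\{c\}$. If $x\in Y$, the diagonal term of $(N1_Y)_x$ is
$$N_{xx}\le\omega\phi_x+O(\varepsilon^2)=(1+o(1))\,\omega\phi_x.$$
Cells at odd distance from $x$ contribute negatively. Only $O(d)$ cells of $Y$ lie at distance 2 from $x$. By (2), the positive off-diagonal terms total $O(d\omega^2+d^2\omega^4)=o(\omega)$. Thus, uniformly in $x$,
$$(N1_Y)_x\le(1+o(1))\,\omega\phi_x. \tag{19}$$
Choose a constant $B$ with $1<B<9t^2/16$, and put $\xi=1_Y/(B\omega)$. By (18) and (19), the pair $(p,a^0)$ is certified for large $K$, with margins bounded away from zero.

*Part 1.* Let $k$ be the largest multiple of 4 not exceeding $K-\sqrt K$. Take $K-k$ further genes outside the candidate set. Let the target be on exactly when either $g=1$, or the $k$ block genes are all off and the further genes are all on. This rule has indegree $K$. Give the other genes arbitrary rules of indegree at most $K$.

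The table $a$ of the candidate set vanishes on $Y$ and satisfies
$$a_c=2^{k-K}>0,\qquad \|a-a^0\|_2^2=2\cdot2^{k-K}.$$
Here $\beta\ge p_0$ and $(1-2p_0)^{-d}=O(1)$. So $\zeta$ decreases faster than every power of $K$.

Suppose a maximizer $(p,q)$ had $p\ge p_0$. By Proposition 5, $pK^{3/2}\to t$, so (18) and (19) hold at $(p,a^0)$. Replacing $a^0$ by $q$ changes each $\phi_x$ by $O(d\zeta)=o(1)$. By (2), it changes each $(N\xi)_x$ by $O(\zeta|Y|/\omega)=o(1)$. Thus $(p,q)$ is certified, contradicting Proposition 5.

*Part 2.* We first find a deterministic table with $K$ inputs that satisfies (16) on $Y\cup\{c\}$.

Suppose $p_0\le p_1$, where $p_1=p_1(t)$ is sufficiently small. Let $k$ be the largest multiple of 4 with $p_0k^{3/2}\le t$. Then $k\le K$, and the block table with exactly $k$ inputs is certified at $p_0$. Add $K-k$ inputs that the rule ignores, and set them to 0 in the cells of $Y\cup\{c\}$. On these cells, $\phi$ is unchanged and $N$ is multiplied by $(1+\omega)^{K-k}$. Rescaling $\xi$ restores (16) there.

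Suppose instead $p_0>p_1$. Use the rule that the target is on exactly when at least three of the $K$ inputs are on. Let $Y$ be a single cell with two inputs on and output 1. Condition (17) becomes $(K-1)\omega^2>1$, which holds for large $K$, uniformly in $p_0>p_1$.

In either case, move a small mass into every empty cell outside $Y\cup\{c\}$ from its partner. By continuity, the new table is certified at $p_0$, now with $E=Y\cup\{c\}$. Then move a sufficiently small mass from $\tilde c$ to $c$. Proposition 5 makes $c$ an inversion.

The final table is uniform, and its empty cells are exactly $Y$, all with output 1. It is therefore the table of a relation $f\prec v'$, where $f$ vanishes exactly on the input patterns of $Y$. ∎

### A Score without Inversions

The inversions come from the constraint that the *other* fitted cells be nonnegative. If these constraints are inactive, then $\mu=0$ and $\phi_0>0$, so (6) cannot hold. This suggests removing noise only until the cell under test becomes empty.

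Let $\hat r$ be the observed frequencies. Define the *root score* of $c$ as the least $p\in[0,1/2]$ for which
$$\sum_x\hat r_x\Big(\frac{-p}{1-p}\Big)^{|x-c|}\le m^{-1/3}, \tag{20}$$
or as $1/2$ if there is no such $p$. This is a discrete version of the identification idea in [7]. It requires one polynomial of degree at most $K+1$ and no EM iteration.

**Proposition 6.** *Fix any table $a$ and any $p_0\in(0,1/2)$, and let $m\to\infty$. If $a_c=0$, the root score converges to $p_0$ in probability. If $a_c>0$, there is $\gamma>0$ such that the root score exceeds $p_0+\gamma$ with probability tending to 1.*

(Proof) The left side of (20) differs from its mean by $O_P(m^{-1/2})$, uniformly in $p$. For $p<1/2$, its mean is a positive multiple of $(T_p^{-1}r)_c$. This quantity equals $(T_sa)_c>0$ when $p<p_0$, and equals $a_c$ when $p=p_0$. Both claims follow by continuity. ∎

## Conclusions

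We have determined when a smaller p-score can be trusted to indicate a true prerequisite relation. For one input gene it always can in the large-sample limit, and for two input genes it can fail under skewed sampling. Under uniform sampling, Theorems 2 and 3 place the threshold at $(4/3+o(1))K^{-3/2}$. Near this level, the probability that any of the $K+1$ bits in a table observation is misclassified is only of order $K^{-1/2}$. The failure belongs to the likelihood score rather than to the data, since the root score remains consistent.

These results concern global maximizers of the likelihood and the order of the scores. They do not address local maxima of the EM algorithm or the choice of a cutoff from the data. The score gaps in our counterexamples are small, so they establish inconsistency without showing that inversions are frequent at usual sample sizes. The largest possible gap, and the exact threshold for small $K\ge2$, remain open.

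## References

1. Kauffman SA (1969) Metabolic stability and epigenesis in randomly constructed genetic nets. Journal of Theoretical Biology 22: 437–467.
2. Akutsu T, Miyano S, Kuhara S (1999) Identification of genetic networks from a small number of gene expression patterns under the Boolean network model. Pacific Symposium on Biocomputing: 17–28.
3. Li LM, Lu HH-S (2005) Explore biological pathways from noisy array data by directed acyclic Boolean networks. Journal of Computational Biology 12: 170–185.
4. Chueh T-H, Lu HH-S (2012) Inference of biological pathway from gene expression profiles by time delay Boolean networks. PLoS ONE 7(8): e42095.
5. Bshouty NH, Jackson JC, Tamon C (1999) Uniform-distribution attribute noise learnability. Proceedings of the Twelfth Annual Conference on Computational Learning Theory: 75–80.
6. Arpe J, Reischuk R (2006) Learning juntas in the presence of noise. Theory and Applications of Models of Computation, Lecture Notes in Computer Science 3959.
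7. Schwarz M, Van Bellegem S (2010) Consistent density deconvolution under partially known error distribution. Statistics & Probability Letters 80: 236–241.
8. Lindsay BG (1983) The geometry of mixture likelihoods: a general theory. Annals of Statistics 11: 86–94.
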